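# How Much Independence Does It Take to Estimate the Unseen?

Claude

*Autonomous unpublished manuscript*

Valiant and Valiant [1] recover the histogram and the entropy of a distribution on $n$ elements from $O(n/\log n)$ independent draws. Their proof uses independence only to show that the sample is "faithful", meaning that its counts and fingerprint entries are near their expectations. We ask what remains possible when only every $t$ of the draws are independent. The saving of $\log n$ turns out to become $\min(t,\log n)$. For slightly superlinear samples there is also a sharp threshold: $t$-wise independence is as good as full independence exactly from $t\approx3.591\ln n$ onward.

Below, A) we state these results and compare them with earlier work; B) we prove three robustness lemmas for $t$-wise independent samples; C) we prove matching bounds in the regime of [1]; and D) we prove the sharp threshold.

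## A Results and comparison with [1]

All logarithms are natural, $\mathbf i=\sqrt{-1}$, and $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$.

**Definition 1.** For $2\le t\le k$, a sequence $X_1,\dots,X_k$ is a *$t$-wise independent sample* from a distribution $p$ on $[n]$ if any $t$ of its entries are independent draws from $p$. We write $N_i$ for the number of occurrences of $i$. We write $\mathbb E_0$ for expectation under fully independent draws.

We describe a histogram by its cumulative mass $\Phi_p(x)=\sum_{i:p_i\le x}p_i$. A *generalized histogram* $g$ is given by any distribution function $\Phi_g$ on $(0,1]$. The relative earthmover distance of [1] and the entropy are then

$$R(p,g)=\int_0^1|\Phi_p-\Phi_g|\,\frac{dx}x,\qquad H(p)=\int_0^1\Phi_p\,\frac{dx}x .$$

If $|xf'(x)|\le1$, the statistic $\sum_ip_if(p_i)$ is $1$-Lipschitz with respect to $R$.

**Definition 2.** $\mathcal E_R(n,k,t)$ is the infimum of the $\epsilon$ for which some estimator has relative earthmover error at most $\epsilon$ with probability at least $2/3$, for every $p$ on $[n]$ and every $t$-wise independent sample of size $k$ from $p$. The quantity $\mathcal E_H(n,k,t)$ is defined likewise for additive error in entropy.

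**Theorem 1.** *Let $\ell=\min(t,\log n)$. For all sufficiently large $n$ and all $n/\ell\le k\le n\ell$,*

$$\mathcal E_R(n,k,t)=\Theta\Big(\sqrt{\frac n{k\ell}}\Big),\qquad \mathcal E_H(n,k,t)=\Theta\Big(\frac n{k\ell}\Big),$$

*with absolute implied constants.*

Thus no constant amount of independence permits sublinear estimation. Independence of order $\log n$ is necessary and sufficient for the sample size $O(n/\log n)$.

**Theorem 2.** *Let $\kappa=0.2784\ldots$ be the solution of $1+\kappa+\log\kappa=0$. Suppose that $k=n^{1+o(1)}$, that $k/n$ grows faster than every power of $\log n$, and that $t/\log n\to\tau\in(0,\infty]$. Then*

$$\mathcal E_R(n,k,t)=\Big(\frac\pi2+o(1)\Big)\sqrt{\frac n{kL}},\qquad L=\min(\kappa t,\ \log n).$$

*In particular, the minimax error is asymptotic to that of independent draws if and only if $\tau\ge1/\kappa=3.591\ldots$*

We do not determine the leading constant in the range of Theorem 1, and we do not treat sample sizes between the ranges of the two theorems.

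For independent draws, the order $n/\log n$ is due to [1, 2]. The minimax rate for entropy was found in [3, 4], and optimal rates for sorted distributions and additive Lipschitz properties in [5, 6]. We know of no earlier analysis of the logarithmic saving under $t$-wise independence. Our arguments differ from those works in three ways.

First, Poissonization and conditioning on a pilot sample are unavailable. We instead discard most of the draws at random, which restores enough faithfulness. This is an instance of the principle that bounded independence plus noise fools products [7]. We then apply a continuous version of the bump scheme of [1], built from a deconvolution kernel as in [8].

Second, our lower bounds start from moment-matching priors, as in [3, 9]. When $t\ll\log n$, however, independent samples from these priors can be told apart. We use the permitted dependence to erase the difference between them.

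Third, Theorem 2 needs the exact exponent with which $t$-wise independence preserves a characteristic function. Bounds with unspecified constants in the exponent are standard; see, for example, [10]. Lemma 5 gives the sharp form.

## B Robustness to limited independence

We use two standard facts.

**Fact 3.** *(a) Let $t$ be even and let $S=\sum_jf(X_j)$, where $f$ is complex-valued and $|f|\le b$. Then*
$$(\mathbb E|S-\mathbb ES|^t)^{1/t}=O\big(\sqrt{t\operatorname{Var}S}+tb\big).$$

*(b) From any function $\hat\Phi$ one can form a generalized histogram $g$ such that $R(p,g)\le\int_0^1|\hat\Phi-\Phi_p|\,dx/x+1/k$ for every $p$ on $[n]$.*

Part (a) follows from Bernstein's inequality, since this moment is the same under $\mathbb E$ and $\mathbb E_0$. For (b), set $\hat\Phi$ to zero below $1/(nk)$, which costs at most $1/k$ because $\Phi_p(x)\le nx$. Then clip it to $[0,1]$ and take its increasing rearrangement in the variable $\log x$. Rearrangement is an $L^1$ contraction and fixes $\Phi_p$.

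The first lemma replaces the faithfulness condition of [1].

**Lemma 4.** *There is an absolute constant $\rho>0$ with the following property. Keep each draw of a $t$-wise independent sample independently with probability $\rho$, and let $\mathcal F'_j$ be the number of elements that then occur exactly $j$ times. For every $j\ge1$,*
$$\mathbb E\Big|\mathcal F'_j-\sum_i\mathrm{poi}(\rho kp_i,j)\Big|=O\big(ne^{-t/2}+\sqrt k\big).$$

*Proof.* We may assume that $t$ is even and $\rho\le1/4$. Let $z$ map $[n]$ to the unit circle. Given the sample, the product of $z$ over the kept draws has expectation $e^S$, where
$$S=\sum_{j}f(X_j),\qquad f=\log(1-\rho+\rho z).$$
We have $|f|\le2\rho|1-z|$ and $\operatorname{Re}f\le-\rho|1-z|^2/4$. Put $\mu=\mathbb ES$ and $a=-\operatorname{Re}\mu$. Then $\operatorname{Var}S\le16\rho a$.

The Taylor polynomial of $e^S$ at $\mu$ of degree $t-1$ has the same mean under $\mathbb E$ and $\mathbb E_0$. Since $\operatorname{Re}S\le0$, the remainder has magnitude at most
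$$\frac{|S-\mu|^t}{(t-1)!}\int_0^1u^{t-1}e^{-ua}\,du\le\frac{|S-\mu|^t}{\max(t/e,a)^t}.$$
By Fact 3(a), its mean under either law is at most $(C\sqrt\rho)^t$. Choose $\rho$ so that this is at most $e^{-t}$.

Fourier inversion now shows that each point probability of a kept count, or of a pair of kept counts, is within $2e^{-t}$ of its value under independence. With $m_j=\mathbb E_0\mathcal F'_j$, this gives
$$\mathbb E(\mathcal F'_j-m_j)^2\le\mathbb E_0(\mathcal F'_j-m_j)^2+6n^2e^{-t}.$$
The first term on the right is $O(k)$ by the Efron–Stein inequality. Finally, $\mathrm{Bin}(k,q)$ and $\mathrm{Poi}(kq)$ are within total variation distance $q$ [11]. Hence $m_j$ is within $1$ of the stated Poisson sum. $\square$

The next lemma is the source of the constant $\kappa$. Its proof writes the error as a product of two approximation errors, one from each end of an interpolation.

**Lemma 5.** *Let $S=\sum_jf(X_j)$ with $f$ real, let $v=\operatorname{Var}S$, and let $h=\lfloor t/2\rfloor-2\ge1$. If $v\le4h$, then*
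$$|\mathbb Ee^{\mathbf iS}-\mathbb E_0e^{\mathbf iS}|\le tv\,e^{-v/4}\Big(\frac{ev}{4h}\Big)^h .$$

*Proof.* Center $f$ and put $m=h+2$. In $L^2(p^{\otimes k})$, let $\Pi_j$ project onto level $j$ of the Hoeffding decomposition. Since $2m\le t$, functions of level at most $m$ have the same inner products under $\mathbb E$ and $\mathbb E_0$.

Multiplication by $S$ changes the level by at most one. If $F$ has level $j-1$, the component of $SF$ on a set $A$ of size $j$ is $\sum_{a\in A}f(X_a)F_{A\setminus a}$. Cauchy–Schwarz therefore gives $\|\Pi_jS\Pi_{j-1}\|\le\sqrt{jv}$, and the adjoint obeys the same bound.

Let $U_u=e^{\mathbf iuS}$. As $U_u$ is a product, $\|\Pi_jU_u\|^2$ is the probability of the value $j$ under $\mathrm{Bin}(k,1-|\mathbb Ee^{\mathbf iuf(X_1)}|^2)$. This binomial has mean at most $u^2v$. The Chernoff bound gives $\sum_{j\ge h}\|\Pi_jU_u\|^2\le e^{-I(u)}$, where
$$I(u)=u^2v-h-h\log(u^2v/h)\quad\text{if }u^2v\le h,$$
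and $I(u)=0$ otherwise. The function $I$ is convex and nonincreasing.

For $j\in\{m-1,m\}$, define $P^j_u=\Pi_{<j}U_u$ and
$$D^j_u=\mathbf iSP^j_u-\partial_uP^j_u=\mathbf i\,\Pi_jS\Pi_{j-1}U_u-\mathbf i\,\Pi_{j-1}S\Pi_jU_u .$$
Then $\mathbb E|D_u^j|^2\le mv\,e^{-I(u)}$. Also $\partial_u(U_{-u}P_u^j)=-U_{-u}D_u^j$ and $P_0^j=1$. Integrating, we obtain
$$\mathbb E|U_u-P_u^{m-1}|^2\le mv\,e^{-I(u)}\qquad(0\le u\le1).$$

Now let $F(u)=\mathbb E[U_uP^m_{1-u}]$, so that $F(0)=\mathbb E_0e^{\mathbf iS}$ and $F(1)=\mathbb Ee^{\mathbf iS}$. The function $D^m_{1-u}$ lies in levels $m-1$ and $m$, so it is orthogonal to $P_u^{m-1}$. Hence
$$|F'(u)|=\big|\mathbb E[(U_u-P_u^{m-1})D^m_{1-u}]\big|\le mv\,e^{-(I(u)+I(1-u))/2}\le mv\,e^{-I(1/2)} .$$
Integrating over $[0,1]$ proves the lemma. $\square$

For extreme probabilities we use the empirical distribution $\hat p_i=N_i/k$, which needs only pairwise independence.

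**Lemma 6.** *For $1\le\Lambda\le k$,*
$$\int_0^{\Lambda/k}|\Phi_{\hat p}-\Phi_p|\frac{dx}x\le\frac{2n\Lambda}k,\qquad \mathbb E\int_{\Lambda/k}^1|\Phi_{\hat p}-\Phi_p|\frac{dx}x\le\frac2{\sqrt\Lambda}+\frac{\log k}{\sqrt k}.$$

*Proof.* Both functions are at most $nx$, which gives the first bound. For the second, put $\lambda_i=kp_i$ and $y=kx$. Then
$$k(\Phi_p-\Phi_{\hat p})=\sum_iN_i(1_{N_i>y}-1_{\lambda_i>y})+\sum_i(N_i-\lambda_i)1_{\lambda_i>y}.$$
The last sum has mean zero and variance at most $k$. In the first sum, the magnitude of the $i$th term integrates to
$$N_i\Big|\log\frac{\max(N_i,\Lambda)}{\max(\lambda_i,\Lambda)}\Big|\le\frac{|N_i-\lambda_i|\,(\lambda_i+|N_i-\lambda_i|)}{\max(\lambda_i,\Lambda)} .$$
The right side has mean at most $2\lambda_i/\sqrt\Lambda$. $\square$

## C Proof of Theorem 1

### C.1 Formal description of the estimator

Let $\operatorname{sinc}z=(\sin z)/z$ and $\chi(z)=\prod_{j\ge1}\operatorname{sinc}^2(z/4j^2)$. This even entire function is nonnegative on the real line and has $\chi(0)=1$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, it satisfies
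$$|\chi(x+\mathbf iy)|\le Ce^{|y|-c\sqrt{|x|}}.\tag1$$

Let $W$ have density $w=\chi/\int\chi$. Put $\sigma=\ell^{-1/2}$ and $w_\sigma(z)=w(z/\sigma)/\sigma$. With $\xi\sim N(0,\tfrac12)$ and $\Gamma_j\sim\mathrm{Gamma}(j+\tfrac12)$, define
$$K(z)=\mathbb E\,w_\sigma(z+\mathbf i\xi),\qquad a_j(y)=\mathbb E\int_{-\sqrt y}^{\sqrt y}K(z-\sqrt{\Gamma_j})\,dz .$$

**Algorithm 1.**

- Thin the sample as in Lemma 4, and put $k'=\rho k$.
- For $x\le\ell^4/k$, set $\hat\Phi(x)=\sum_{j\ge1}\frac j{k'}\mathcal F'_j\,a_{j-1}(k'x)$. For larger $x$, set $\hat\Phi(x)=\Phi_{\hat p}(x)$.
- Return the histogram given by Fact 3(b), and the entropy estimate $\int_0^1\hat\Phi\,dx/x$.

### C.2 Proof approach

The coefficients $a_j$ describe an earthmoving scheme that takes mass at expected count $\lambda$ to the random location $(\sqrt\lambda+\sigma W)^2$. For the upper bound, we show that this scheme is cheap and that its coefficients are small enough to tolerate the error in Lemma 4.

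For the lower bound, we construct two random distributions with different histograms. When $t\le\log n$, a $t$-wise independent sample from one has exactly the same law as an independent sample from the other.

### C.3 The upper bound

**Lemma 7.** *For all $\lambda\ge0$ and $y>0$,*
$$\sum_{j\ge0}\mathrm{poi}(\lambda,j)a_j(y)=\Pr[(\sqrt\lambda+\sigma W)^2\le y],\qquad\sum_{j\ge1}j|a_{j-1}(y)|=O\big(\sqrt\ell\,e^{\ell/4}\sqrt y\,(1+y)^3\big).$$

*Proof.* If $N\sim\mathrm{Poi}(\lambda)$, then $\Gamma_N$ has the law of $(\sqrt\lambda+\xi)^2$. This is the classical representation of the noncentral chi-square law: both have Laplace transform $(1+s)^{-1/2}e^{-\lambda s/(1+s)}$.

If $\xi'$ is an independent copy of $\xi$, then $-\xi+\mathbf i\xi'$ is rotation invariant. The mean value property gives $\mathbb EK(z-\xi)=w_\sigma(z)$. Since $K$ is even, the identity follows.

By (1), $|K(z)|=O(\sqrt\ell e^{\ell/4}(1+|z|)^{-6})$. For $|z|\le\sqrt y$ we have $\mathbb E(1+|z-\sqrt{\Gamma_j}|)^{-6}=O((1+y)^3(1+j)^{-3})$. Summing over $j$ gives the second claim. $\square$

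*Proof of the upper bounds.* Let $\theta_i=\sqrt{k'p_i}$, let $x_0=\ell^4/k$, and define
$$\Phi_\sigma(x)=\sum_ip_i\Pr[(\theta_i+\sigma W)^2\le k'x].$$
By Lemma 7, this is the sum in Algorithm 1 with each $\mathcal F'_j$ replaced by $\sum_i\mathrm{poi}(k'p_i,j)$. The error in Lemma 4 is $O(ne^{-\ell/3})$, so
$$\mathbb E\int_0^{x_0}|\hat\Phi-\Phi_\sigma|\frac{dx}x=O\Big(\frac nk\,\ell^{15}e^{-\ell/12}\Big)=O\Big(\frac n{k\ell}\Big).$$
By Lemma 6, the region $x>x_0$ contributes $O(\ell^{-2})$, which is also $O(n/k\ell)$.

It remains to compare $\Phi_\sigma$ with $\Phi_p$. For every $a>0$,
$$\mathbb E\big|\log|1+aW|\big|=O(a),\qquad\big|\mathbb E\log|1+aW|\big|=O(a^2).$$
For $a\le1$, expand the logarithm on $|aW|\le\frac12$ and use the symmetry of $W$; the remaining region contributes $O(a^5)$ by (1). For $a>1$, both quantities are $O(1+\log a)$. Summing over the $i$ with $p_i>0$, we get
$$\int_0^\infty|\Phi_\sigma-\Phi_p|\frac{dx}x=O\Big(\sum_i\frac{p_i\sigma}{\theta_i}\Big)=O\Big(\sqrt{\frac n{k\ell}}\Big),$$
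$$\Big|\int_0^\infty(\Phi_\sigma-\Phi_p)\frac{dx}x\Big|=O\Big(\sum_i\frac{p_i\sigma^2}{\theta_i^2}\Big)=O\Big(\frac n{k\ell}\Big).$$
The map $\theta\mapsto\log\max(\theta^2,k'x_0)$ is $O(\ell^{-2})$-Lipschitz. Restricting the last integral to $x\le x_0$ therefore changes it by $O(\ell^{-2})$. Markov's inequality gives both upper bounds. $\square$

### C.4 Different histograms with identical samples

Let $d=\lceil C_0\ell\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 8.** *For each of (a) and (b) below, there are laws $\mu_0,\mu_1$ on $[0,\ell]$ with the same first $d$ moments and mean at most $k/4n$ that satisfy it.*

*(a) The means of $\lambda\log\lambda$ under $\mu_0$ and $\mu_1$ differ by $\Omega(1/\ell)$.*

*(b) The means of $F(\lambda)$ differ by $\Omega(\sqrt{k/n\ell})$, for an $O(1)$-Lipschitz function $F$ that vanishes at $0$ and on $[\ell,\infty)$.*

*Proof.* Let $J$ be the square of the Fejér kernel of degree $d$, normalized to a density on $[-\pi,\pi]$. It has degree $2d$ and nonnegative Fourier coefficients, with $J(0)=\Theta(d)$ and $\int\phi^2J=O(d^{-2})$. Put $\lambda=\ell\sin^2(\phi/2)$ and $\phi_0=\frac12\sqrt{k/n\ell}$. Give $\phi$ the densities
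$$\text{(a)}\quad J(\phi)(1\pm\cos4d\phi),\qquad\qquad\text{(b)}\quad J(\phi-\phi_0)(1\pm\sin4d\phi).$$
The first $d$ moments of $\lambda$ do not depend on the sign, because $3d<4d$. The mean is at most $\ell(\phi_0^2+O(d^{-2}))/4\le k/4n$.

For (a), the coefficient of $\cos j\phi$ in $\lambda\log\lambda$ is $\ell/(j^3-j)$ when $j\ge2$. The difference of means is thus $\Omega(\ell J(0)/d^3)=\Omega(1/\ell)$.

For (b), take $F=\sin\phi\,\sin4d\phi$, regarded as a function of $\lambda\in[0,\ell]$ and extended by zero. Then $|dF/d\lambda|\le16d/\ell$. The difference of means is $\int J(\phi-\phi_0)\sin\phi\,d\phi=\Omega(\phi_0)$. $\square$

*Proof of the lower bounds.* Put $\alpha=1/(16\ell^2)$. Under hypothesis $b\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_{n-1}$ independently from $(1-\alpha)\mu_b+\alpha\delta_{2\ell}$. These two laws have a common mean $a\le k/2n$. Define
$$v_i=\frac{\lambda_i}{k-(i-1)a},\qquad p_i=v_i\prod_{j<i}(1-v_j),$$
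and give element $n$ the remaining mass.

*The distributions are far apart.* We have $p_i=Z_i\lambda_i/k$, where $Z_i=\prod_{j<i}(1-v_j)/(1-\mathbb Ev_j)$. This factor is independent of $\lambda_i$, with mean $1$ and variance $O(n\ell^2/k^2)=O(\ell^4/n)$. Hence
$$\mathbb E\sum_{i<n}|p_i-\lambda_i/k|=O(\ell^2/\sqrt n).$$
An $\ell_1$ change of $\delta\le\frac12$ alters entropy by at most $\delta\log(n/\delta)$. Together with Chebyshev's inequality, this shows that $H(p)$ and $k^{-1}\sum_iF(kp_i)$ are within $n^{-1/3}$ of deterministic values, with probability $1-o(1)$.

In case (a), the two values of the entropy differ by $\Omega(n/k\ell)$. In case (b), the two values of $k^{-1}\sum_iF(kp_i)$ differ by $\Omega(\sqrt{n/k\ell})$, and this statistic is $O(1)$-Lipschitz for $R$. Both gaps are $\Omega(\log^{-2}n)$, and so are much larger than $n^{-1/3}$.

*The samples can have the same law.* Generate a sample in stages. At stage $i$, a subset $A$ of the $M\le k$ positions that are still unlabelled receives label $i$. Positions left at the end receive label $n$. An independent sample results if $A$ has the law $B_{v_i}$, which includes each position independently with probability $v_i$.

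Fix a stage. Let $v_*\le4\ell/k$ be the value of $v_i$ when $\lambda_i=2\ell$, and regard $\mu_0,\mu_1$ as laws of $v_i$ on $[0,v_*/2]$. For complex $v$ with $|v|\le v_*$,
$$\Big|\frac{B_v(A)}{B_{v_*}(A)}\Big|=\Big|\frac v{v_*}\Big|^{|A|}\Big|\frac{1-v}{1-v_*}\Big|^{M-|A|}\le e^{12\ell}.$$
Let $\Delta=\int B_v\,d(\mu_0-\mu_1)$. Expand the ratio above in powers of $v$. The terms of degree at most $d$ integrate to zero, so Cauchy's estimates give
$$|\Delta(A)|\le2e^{12\ell}2^{-d}B_{v_*}(A)\le\alpha e^{-2\ell}B_{v_*}(A).\tag2$$

Under hypothesis 1, whenever $\lambda_i=2\ell$, replace $B_{v_*}$ by $B_{v_*}+\frac{1-\alpha}\alpha\Delta$. By (2), this is a probability law. The marginal of $\Delta$ on any $d$ positions vanishes, because the corresponding marginal of $B_v$ has degree at most $d$ in $v$. So at each stage, whatever the past, any $d$ remaining positions are selected independently with probability $v_i$. For each fixed $p$, the modified sample is therefore $d$-wise independent.

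After averaging over $\lambda_i$, the law of $A$ given the earlier labels is
$$(1-\alpha)\int B_v\,d\mu_1+\alpha B_{v_*}+(1-\alpha)\Delta=(1-\alpha)\int B_v\,d\mu_0+\alpha B_{v_*}.$$
The modified sample under hypothesis 1 thus has exactly the law of an independent sample under hypothesis 0. This settles the case $t\le\log n$, since then $d\ge t$.

If $t>\log n$, use independent samples under both hypotheses. By (2), their laws are within total variation distance $ne^{-2\ell}=1/n$. In either case, an estimator whose error is a sufficiently small multiple of the relevant gap would distinguish the hypotheses, which is impossible. $\square$

## D Proof of Theorem 2

Call a quantity *negligible* if it is smaller than every negative power of $\log n$. By assumption, $n/k$ is negligible. Fix a small constant $\eta>0$.

### D.1 Proof approach

In units of its standard deviation, a large count is its expectation plus nearly Gaussian noise. This noise damps frequency $\omega$ in the histogram by $e^{-\omega^2/2}$. Recovering all frequencies up to $\omega$ gives error $\pi/2\omega$ per element in these units.

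Two effects limit $\omega$. Sampling fluctuations hide the signal once $\omega^2>\log n$. Correlations between pairs of counts, which Lemma 5 controls, can hide it once $\omega^2>\kappa t$.

### D.2 The upper bound

We need a bandlimited approximation to a step.

**Lemma 9.** *There is a function $\Psi(z)=\frac12-\int_0^1a(u)\sin(uz)\,du/u$, with $a$ real and bounded, such that*
$$\int_{\mathbb R}|\Psi(x)-1_{x\le0}|\,dx\le\frac\pi2+\eta,\qquad|\Psi(x+\mathbf iy)-1_{x\le0}|\le Ce^{|y|-c\sqrt{|x|}},$$
*where $C,c>0$ depend only on $\eta$.*

*Proof.* There is an odd real entire function of exponential type $1$ whose $L^1$ distance from $\operatorname{sgn}$ is $\pi$; see [12]. An affine change of values gives a function $\Psi_*$ at $L^1$ distance $\pi/2$ from $1_{x\le0}$.

Let $\Psi_0(z)=\frac12-\int_0^zw$. The difference $\Psi_*-\Psi_0$ is integrable and has type at most $1$, so it is $O(e^{|y|})$. Evaluate
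$$\Psi_0(z)+\chi(\delta z)\big(\Psi_*(z)-\Psi_0(z)\big)$$
at $z/(1+\delta)$ to define $\Psi$. For small $\delta$, dominated convergence gives the first bound, and (1) gives the second. The integral representation is the Paley–Wiener theorem applied to $\Psi'$. $\square$

*Proof of the upper bound.* By decreasing $t$ if necessary, assume $t=\Theta(\log n)$. Put $\omega^2=(1-\eta)L$ and, with $\zeta\sim N(0,1)$, define
$$G(x)=\mathbb E\,\Psi(\omega(x+\mathbf i\zeta))=\frac12-\int_0^\omega a(u/\omega)\,e^{u^2/2}\sin(ux)\frac{du}u .$$
Lemma 9 gives $|G(x)-1_{x\le0}|=O(\sqrt n\,e^{-c\sqrt{|x|}})$.

With $\lambda_i=kp_i$, we have
$$k\Phi_p(y/k)=\sum_i\min(\lambda_i,y)-ny+y\sum_i1_{\lambda_i\le y}.$$
For $(k/n)^{1/4}\le y\le(k/n)L^2$, estimate this by
$$\sum_i\min(N_i,y)-ny+y\sum_iG\Big(\frac{N_i-y}{\sqrt y}\Big).$$
For other $y$, use $\Phi_{\hat p}$. By Lemma 6, those $y$ contribute $o(\sqrt{n/kL})$ to the expected error.

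The difference $\min(N_i,y)-\min(\lambda_i,y)$ equals $(N_i-\lambda_i)1_{\lambda_i\le y}$ plus a remainder. The remainder has magnitude $|N_i-y|$ when $y$ lies between $N_i$ and $\lambda_i$, and vanishes otherwise. Its integral against $dy/y$ has magnitude at most $(N_i-\lambda_i)^2/\lambda_i$. The sum of minima therefore contributes $O(n/k+\log k/\sqrt k)$, which is again of lower order.

It remains to bound $1/k$ times
$$\int\Big|\sum_i\big(G(x_i+\varepsilon_i)-1_{x_i\le0}\big)\Big|\,dy,\qquad x_i=\frac{\lambda_i-y}{\sqrt y},\quad\varepsilon_i=\frac{N_i-\lambda_i}{\sqrt y},\tag3$$
where $y$ runs over the range above. Let $A_y=\{i:|x_i|\le\log^3n\}$.

If $i\notin A_y$, then $|\lambda_i-y|\ge\frac12\sqrt{\max(\lambda_i,y)}\log^3n$. By Fact 3(a), the event $|\varepsilon_i|>|x_i|/2$ has superpolynomially small probability. Off that event, the $i$th term is superpolynomially small. These elements may thus be ignored.

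For $i\in A_y$, split the $i$th term at $\Psi(\omega x_i)$. Since $|dy/dx_i|=(1+o(1))\sqrt{\lambda_i}$, the deterministic parts $\Psi(\omega x_i)-1_{x_i\le0}$ contribute at most
$$\Big(\frac\pi2+\eta+o(1)\Big)\frac{\sum_i\sqrt{\lambda_i}}\omega\le\Big(\frac\pi2+\eta+o(1)\Big)\frac{\sqrt{nk}}\omega\tag4$$
to (3). The random parts sum to
$$-\int_0^\omega a(u/\omega)\operatorname{Im}\sum_{i\in A_y}e^{\mathbf iux_i}T_i(u)\,\frac{du}u,\qquad T_i(u)=e^{u^2/2+\mathbf iu\varepsilon_i}-1 .$$

Consider $S=u\varepsilon_i$ or $S=u(\varepsilon_i-\varepsilon_j)$, for distinct $i,j\in A_y$. Its variance $v$ is $u^2$ or $2u^2$ respectively, up to negligible relative error. A cumulant expansion shows that $e^{v/2}\mathbb E_0e^{\mathbf iS}-1$ is $u^2$ times a negligible quantity. With $s=v/4h$, Lemma 5 gives
$$e^{v/2}\,|\mathbb Ee^{\mathbf iS}-\mathbb E_0e^{\mathbf iS}|\le tv\,e^{h(1+s+\log s)}=u^2n^{-\Omega(1)},$$
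because $s\le(1-\eta)\kappa+o(1)$.

Hence $|\mathbb ET_i\overline{T_j}|\le u^2\delta_n^2$ for some negligible $\delta_n$. Also $\mathbb E|T_i|^2=O(u^2e^{u^2})$ and $e^{u^2}\le n^{1-\eta}$. It follows that
$$\mathbb E\Big|\sum_{i\in A_y}e^{\mathbf iux_i}T_i(u)\Big|=O\big(u\,(\delta_n|A_y|+n^{1-\eta/2})\big).$$
Now $\int|A_y|\,dy=O(\sqrt{nk}\log^3n)$, and the range of $y$ has length $n^{o(1)}$. The random parts thus contribute $o(\sqrt{nk/L})$ to the mean of (3). Combine this with (4), apply Markov's inequality and Fact 3(b), and let $\eta\to0$. $\square$

### D.3 The lower bound

The hard pair consists of two interleaved combs of frequency $\omega$. Fix a large integer $m$ and put $\omega^2=(1+\eta)(1+1/m)L$. We treat two cases together.

- **Case 1:** $\tau<1/\kappa$. Here $L=\kappa t$ for large $n$, and we set $r=\lfloor t/2\rfloor+1$.
- **Case 2:** $\tau\ge1/\kappa$. Here $L\sim\log n$, and we set $r=1$.

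Let $C_0$ be a Fejér kernel with period $2\pi/\omega$ and average value $1$, and let $C_1(x)=C_0(x+\pi/\omega)$. Let $\psi(x)$ be the distance from $x$ to $(2\pi/\omega)\mathbb Z$. Take the degree of $C_0$ to be a constant so large that $\psi C_0$ has average at most $\eta/\omega$. Then $\psi C_1$ has average at least $(\pi-\eta)/\omega$. Write $C_0-C_1=\sum_{j\text{ odd}}c_je^{\mathbf ij\omega x}$.

Put $Q=\log^6n$ and $\nu=\lceil\log^2n\rceil$. On $[-Q,Q]$, define
$$B(x)=(1-x^2/Q^2)^\nu,\qquad A(x)=B(x)\sum_{j\text{ odd}}\frac{c_je^{\mathbf ij\omega x}}{(\mathbf ij\omega)^r},$$
and extend both by zero. Cauchy's estimates give $|B^{(j)}|=O(j!(\nu/Q)^j)$. By Leibniz's rule,
$$A^{(r)}=B\,(C_0-C_1)+O(\log^{-3}n).$$

Let $U$ be the uniform density on $[-2Q,2Q]$. Let $Z=\int BC_1=\Theta(Q/\log n)$ and $\alpha=1/\log n$. Define
$$f_1=(1-\alpha)BC_1/Z+\alpha U,\qquad f_0=f_1+(1-\alpha)A^{(r)}/Z .$$
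Both are probability densities, lying between $n^{-o(1)}$ and $n^{o(1)}$ on $[-2Q,2Q]$. Since $B$ is unimodal and is spread over many periods,
$$\int\psi\,(f_1-f_0)\ge\frac{\pi-2\eta-o(1)}\omega .\tag5$$

The following lemma expresses the difference between the two combs, as seen through a binomial count, as a small perturbation of the sampling noise.

**Lemma 10.** *Let $\lambda_0=\Theta(k/n)$, $M\sim(m+1)\lambda_0$ and $v_0\sim1/(m+1)$. Put $v(x)=v_0(1+x/\sqrt{\lambda_0})$, and let $b_x$ be the probability function of $\mathrm{Bin}(M,v(x))$. There are functions $\Delta_x$ on $\{0,\dots,M\}$, for $|x|\le2Q$, such that*
$$\Big\|\int b_x\,(f_0-f_1)(x)\,dx-\int\Delta_x\,dx\Big\|_1\le n^{-3},\qquad|\Delta_x|\le\theta\,b_x .$$
*In Case 1, $\theta=n^{-\Omega(1)}$ and each $\Delta_x$ is orthogonal to the polynomials of degree less than $r$. In Case 2, $\theta=n^{-1/2-\Omega(1)}$.*

*Proof.* Let $s^2=Mv_0(1-v_0)$, and define $c$ by $Mv(x)=Mv_0+scx$. Then $1/s$ is negligible and $c^2\to1+1/m$. Put $M'=M-r$. Let $\tilde b_x$ be the probability function of $\mathrm{Bin}(2M',v(x))$, and let
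$$H_y(N)=\binom{M'}N\binom{M'}{y-N}\Big/\binom{2M'}y .$$
Conditioning on the total of two independent copies gives $\mathrm{Bin}(M',v(x))=\sum_y\tilde b_x(y)H_y$.

Write $N=Mv_0+sz_N$ and $y=2(Mv_0+sz_y)$. Stirling's formula gives
$$b_x(N)\sim\frac{e^{-(z_N-cx)^2/2}}{s\sqrt{2\pi}},\qquad\tilde b_x(y)\sim\frac{e^{-(z_y-cx)^2}}{2s\sqrt\pi},\qquad H_y\big(\tfrac y2+sz\big)\sim\frac{e^{-z^2}}{s\sqrt\pi}.\tag6$$
These hold uniformly when $z_N,z_y,x,z$ are of polylogarithmic size, since the cubic error terms carry a factor $1/s$. Here $x$ and $z$ may be complex, with $H_y$ extended by the Gamma function.

*Case 1.* Let $\nabla F(N)=F(N)-F(N-1)$. Integrating by parts $r$ times gives
$$\int b_xA^{(r)}(x)\,dx=\beta\sum_y\gamma(y)\,\nabla^rH_y,\qquad\gamma(y)=\int A(x)\tilde b_x(y)\,dx,\tag7$$
where $\beta=\frac{M!}{M'!}(sc/M)^r\le(sc)^r$. Each $\nabla^rH_y$ is orthogonal to the polynomials of degree less than $r$. The terms with $|z_y|>\frac32cQ$ have total $\ell_1$ norm $e^{O(\log^2n)-\Omega(Q^2)}$, and we discard them. We bound the two factors of each remaining term.

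To bound $\gamma(y)$, shift the contour for the frequency $j\omega$ by $\mathbf i\operatorname{sgn}(j)\,\omega/2c^2$. On the horizontal side, $|B|=O(1)$. On the vertical sides, $|B|\le(3\omega/Q)^\nu$, which is superpolynomially small. Thus (6) gives
$$|\gamma(y)|\le n^{o(1)}s^{-1}\omega^{-r}e^{-\omega^2/4c^2}.\tag8$$

Next, we claim that whenever $y=\lfloor2Mv(x)\rfloor$,
$$|\nabla^rH_y(N)|\le n^{o(1)}s^{-r}(2r/e)^{r/2}\,b_x(N)\quad\text{for all }N.\tag9$$
Write $N=y/2+sz$, and suppose first that $|z|\le\log^2n$. The difference $\nabla^rH_y(N)$ is an average of $H_y^{(r)}$ over $[N-r,N]$. For real $z$, and $\zeta$ on the circle $|\zeta-z|=\sqrt{r/2}$, completing the square gives $\operatorname{Re}(-\zeta^2)\le r/2-z^2/2$. Cauchy's estimate on this circle and (6) now yield (9).

Suppose instead that $|z|>\log^2n$. Let $b'$ be the probability function of $\mathrm{Bin}(M',v(x))$. For $0\le j\le r$, the Chernoff bound gives
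$$H_y(N-j)=\frac{b'(N-j)\,b'(y-N+j)}{\tilde b_x(y)}\le e^{-\Omega(\log^4n)}\,b'(N-j).$$
Also $\sum_j\binom rjb'(N-j)\le v(x)^{-r}b_x(N)$, since $v(x)\le\frac12$. As $(s/v(x))^r=e^{O(\log^2n)}$, the bound (9) holds here as well.

The set of $x$ with $\lfloor2Mv(x)\rfloor=y$ is an interval of length $1/2sc$. Define $\Delta_x$ by spreading the $y$th term of (7), multiplied by $(1-\alpha)/Z$, uniformly over that interval. By (8) and (9),
$$\frac{|\Delta_x|}{b_x}\le n^{o(1)}\exp\Big(-\frac r2(1+q+\log q)\Big),\qquad q=\frac{\omega^2}{2rc^2}\to(1+\eta)\kappa .$$
This is $n^{-\Omega(1)}$.

*Case 2.* Discard the values of $N$ with $|z_N|>\frac32cQ$. For the others, shift the contour as above, now by $\pm\mathbf i\omega/c^2$. By (6),
$$\Big|\int b_x(N)A'(x)\,dx\Big|\le n^{o(1)}s^{-1}e^{-\omega^2/2c^2}.$$
Spread the mass at $N$ over the interval of $x$ with $\lfloor Mv(x)\rfloor=N$, choosing the spreading density for each $x$ as follows. The mixture $\bar b(N)=\int_{-2Q}^{2Q}b_x(N)\,dx$ is $\Theta(1/s)$ for these $N$. We may therefore distribute that mass over all of $[-2Q,2Q]$ in proportion to $b_x(N)$, by setting
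$$\Delta_x(N)=\frac{b_x(N)}{\bar b(N)}\int b_{x'}(N)\,(f_0-f_1)(x')\,dx' .$$
This gives $\theta=n^{o(1)}e^{-\omega^2/2c^2}=n^{-(1+\eta)/2+o(1)}$. $\square$

*Proof of the lower bound.* Form $n'=\lfloor n/(m^2+1)\rfloor$ groups, each of mass $1/n'$. A group has $m^2$ ordinary elements and one filler. Let $\lambda_0=k/(n'(m^2+m))$. Under hypothesis $b$, each ordinary element has probability $(\lambda_0+x\sqrt{\lambda_0})/k$, with the parameters $x$ drawn independently from $f_b$. The filler takes the rest of the mass of its group.

*The histograms are far apart.* Set $\psi$ to zero beyond its first zeros outside $[-2Q,2Q]$, and regard it as a function of probability. It vanishes at the fillers, and it is $(1+o(1))\sqrt{\lambda_0}$-Lipschitz in the logarithm of the probability. Dividing $\sum_ip_i\psi(p_i)$ by this constant gives a statistic that is $1$-Lipschitz for $R$. By (5) and the law of large numbers, it concentrates under the two hypotheses at values that differ by at least
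$$(1-o(1))\,\frac m{m+1}\cdot\frac{\pi-2\eta}\omega\sqrt{\frac nk}.\tag{10}$$

*One group.* Assign the $k$ positions to groups independently and uniformly. Let $P_{\mathbf x}$ be the law of independent labels on the positions of one group, given its parameters $\mathbf x\in[-2Q,2Q]^{m^2}$.

Fix all parameters except $x_j$, and merge element $j$ with the filler. The law of the merged labelling does not depend on $x_j$. Given that labelling, a $\mathrm{Bin}(M,v(x_j))$ number of the $M$ merged positions, chosen uniformly, receive label $j$. Except with superpolynomially small probability, $M$ satisfies the hypothesis of Lemma 10. For exceptional $M$ we use no perturbation. Thus the lemma provides a signed measure $\Delta^j_{\mathbf x}$ on labellings, with $|\Delta^j_{\mathbf x}|\le\theta P_{\mathbf x}$. Define
$$D_{\mathbf x}=\sum_j\frac{\Delta^j_{\mathbf x}}{f_1(x_j)}\prod_{l<j}\frac{f_0(x_l)}{f_1(x_l)} .$$
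Then $|D_{\mathbf x}|\le n^{o(1)}\theta P_{\mathbf x}$. Changing the prior one coordinate at a time gives
$$\int(P_{\mathbf x}+D_{\mathbf x})\,f_1^{\otimes m^2}d\mathbf x=\int P_{\mathbf x}\,f_0^{\otimes m^2}d\mathbf x,\tag{11}$$
up to an error whose $\ell_1$ norm, averaged over the assignment to groups, is $O(n^{-3})$.

*Case 2.* By (11), the squared Hellinger distance between the laws of one group under the two hypotheses is $n^{-1-\Omega(1)}$ on average. Summing over groups shows that fully independent samples under the two hypotheses are within total variation distance $o(1)$.

*Case 1.* Here $D_{\mathbf x}$ has zero marginal on any set of fewer than $r$ positions. This preserves independence only to order about $t/2$. A shared random multiplier doubles that order.

Let $Y$ equal $1$ with probability $9/10$ and $-9$ otherwise, so that $\mathbb EY=0$. Under hypothesis 1, given $Y$, label the groups independently according to $P_{\mathbf x}+YD_{\mathbf x}$. These are probability laws for large $n$.

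Fix $p$, the assignment to groups, and any $t$ positions. Since $2r>t$, at most one group contains $r$ or more of these positions. Their joint law given $Y$ is therefore the independent law plus a term linear in $Y$, and that term averages to zero. The sample is exactly $t$-wise independent.

On the event $Y=1$, (11) shows that its law, averaged over the prior, is within $o(1)$ of that of an independent sample under hypothesis 0. The two laws are thus within total variation distance $1/10+o(1)$.

In either case, no test can have error probability at most $1/3+o(1)$ under both hypotheses. Hence $\mathcal E_R$ is at least $\frac12-o(1)$ times (10). Letting $\eta\to0$ and $m\to\infty$ completes the proof. $\square$

## References

[1] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. NIPS 2013, with Addendum.

[2] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

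[3] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

[4] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 2015.

[5] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. COLT 2018.

[6] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. NeurIPS 2019; arXiv:1911.03105.

[7] E. Haramaty, C. H. Lee and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[8] L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

[9] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

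[10] P. Gopalan, D. Kane and R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS 2015.

[11] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

[12] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.
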